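\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{\textbf{A Short Proof of Signal Subspace Recovery\\ in Softmax Attention Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A softmax attention query can be trained without labels by stochastic gradient ascent on the squared norm of its output. A theorem of Truong states that, given many informative and many nuisance Gaussian tokens, the query converges almost surely to the hidden signal direction, up to sign. We give a short, self-contained proof. The objective is a convex function of one scalar, the nominal attention mass of the informative tokens. The alignment between query and signal therefore drifts away from a single point, and one summed inequality shows that it tends to $1$ or $-1$. No limiting differential equation is used. The required number of tokens depends only on an upper bound for the inverse temperature and the signal strength. The argument also repairs the original proof, which relies on a monotonicity property that fails for some admissible parameters.
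\end{abstract}

\tableofcontents

\section{Introduction}

An attention layer averages its input tokens with weights chosen by a query. It is useful only if training turns the query towards the tokens that carry information. Truong~\cite{truong} studied this in a model where $R$ of $L$ Gaussian tokens have mean $\theta\xi$, for an unknown unit vector $\xi$, and the others have mean zero. A unit query $q$ is trained to increase $J(q)$, the expected squared norm of the attention output at inverse temperature $\beta$. The main result~\cite[Theorem~1]{truong} is that the iterates approach $\{\pm\xi\}$ almost surely, in the regime $R\to\infty$, $L-R\to\infty$, $\beta=O(1)$, $\theta=O(1)$.

The argument in~\cite{truong}, which is the only earlier one we know, uses ten lemmas, a comparison with a continuous flow, and the theory of chain transitive sets. Yet $J$ depends only on the alignment $\rho=\langle q,\xi\rangle$. This suggests a question.

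\begin{quote}
Can recovery be read directly from the recursion for the alignment?
\end{quote}

It can, and the many-token limit suggests how. Put $t=\beta\theta\rho$. The informative tokens receive total weight close to $p=Re^t/(Re^t+L-R)$, and the output is close to $\beta q+\theta p\,\xi$. Thus one expects
\[
J(q)\approx\beta^2+2tp+\theta^2p^2,
\qquad t=\log\frac{p}{1-p}+\text{constant}.
\]
The right side need not be monotone in $p$, but it is strictly convex. Ascent on a convex function of one variable moves away from the minimum and towards an endpoint. Here the endpoints correspond to $q=\pm\xi$.

Our contributions are the following.

\begin{enumerate}
\item \textbf{Convexity with finitely many tokens.}

We prove that the exact objective is strictly convex in $p$ once both groups of tokens are large. The threshold does not depend on the dimension or on the ratio $R/L$.

\item \textbf{Convergence from one inequality.}

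We sum the increments of the distance between the alignment and the minimizer. The resulting inequality shows both that the alignment converges and that its limit is an endpoint. Apart from calculus and Gaussian integration by parts, we use only textbook martingale facts.

\item \textbf{A complete proof of the recovery theorem.}

Lemma~4 of~\cite{truong} asserts that $J$ increases with $\rho$. This is false in part of the stated regime, where there are unstable equilibria other than $\pm\xi$ (Remark~\ref{rem:mono}). Our proof covers that part too, so the theorem holds as stated.
\end{enumerate}

\section{Related Work}

\subsection{Attention as Signal Extraction}

Barnfield, Cui and Lu~\cite{barnfield} showed that two gradient steps already make attention focus on signal-bearing tokens in a supervised sparse-token problem. The unsupervised model and the theorem considered here are due to Truong~\cite{truong}. From that paper we keep the reduction to $\rho$, the splitting of the noise along $q$, the law of large numbers within each group, the derivative of the attention mass, the cubic gradient bound, and the expansion of the normalization. We prove each of these in the form we need and assume none of its lemmas.

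\subsection{Softmax Attention with Many Tokens}

Boursier and Boyer~\cite{boursier} compare attention on a long prompt with its infinite-prompt limit. Gabet, Boursier and Boyer~\cite{gabet} compute that limit for Gaussian mixtures, and the expression $\beta q+\theta p\,\xi$ is a special case of their formula. For a different unsupervised objective, Maulen-Soto and Boyer~\cite{maulen} transfer the limiting landscape to finite prompts by controlling two derivatives. Our convexity lemma is of the same kind. It uses relative errors, which make it uniform in the dimension and in $R/L$.

\subsection{Stochastic Approximation and Unstable Equilibria}

The proof in~\cite{truong} uses the dynamical systems method of Bena\"im~\cite{benaim}. Our convergence step follows instead the almost-supermartingale idea of Robbins and Siegmund~\cite{rs}. That noise prevents convergence to a repelling point is well known; see Pemantle~\cite{pemantle}, Brandi\`ere and Duflo~\cite{bd}, and Tarr\`es~\cite{tarres}. In particular, Step~3 of our Proposition~\ref{prop} could be deduced from Raimond and Tarr\`es~\cite[Theorem~2.2.1]{rt}. We prove it directly by comparing moments of a normalized martingale tail, a classical device (see~\cite{laiwei,bd}).

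\section{Architecture and Data Model}

Fix $\xi$ in the unit sphere $\Sph\subset\mathbb R^d$, numbers $\beta,\theta>0$, and labels $v_1,\dots,v_L\in\{0,1\}$. There are $n_1=R\ge1$ labels equal to $1$ and $n_0=L-R\ge1$ labels equal to $0$. A sample $X=(x_1,\dots,x_L)$ consists of the tokens
\[
x_i=v_i\theta\xi+z_i,\qquad z_1,\dots,z_L\ \text{independent with law }\mathcal N(0,I_d).
\]

\subsection{Attention Weights and Objective}

The weights, the output and the objective are
\[
a_i=\frac{e^{\beta\langle q,x_i\rangle}}{\sum_{l}e^{\beta\langle q,x_l\rangle}},
\qquad f_q(X)=\sum_i a_ix_i,
\qquad J(q)=\E\|f_q(X)\|^2 .
\]

\subsection{Learning Dynamics}

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $q_0\in\Sph$ be independent of them. With $g(q,X)=\nabla_q\|f_q(X)\|^2$ and $g_k=g(q_k,X_{k+1})$, the algorithm is
\begin{equation}\label{eq:alg}
q_{k+1}=\frac{q_k+\eta_kg_k}{\|q_k+\eta_kg_k\|}.
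\end{equation}
If the denominator vanishes, put $q_{k+1}=q_k$; this convention plays no role. The step sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
\eta_k>0,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty .
\end{equation}
This includes the schedules $\eta_k=\gamma_k/d^2$ of~\cite{truong}. We write $\rho_k=\langle q_k,\xi\rangle$ and $\cF_k=\sigma(q_0,X_1,\dots,X_k)$. The letter $C$ denotes finite constants that may depend on the model but not on the iteration.

\section{Theoretical Analysis}

We first describe the objective, then derive a scalar recursion, and finally find its limit. The three lemmas are proved in Section~\ref{sec:app}.

\subsection{Geometry of the Objective}

Let $G_1,\dots,G_L$ be independent standard normal variables, which represent the noise along $q$. For each group $j\in\{0,1\}$ put
\[
Z_j=\sum_{i:\,v_i=j}e^{\beta G_i},\qquad
M_j=\frac1{Z_j}\sum_{i:\,v_i=j}G_ie^{\beta G_i},\qquad
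S_j=\frac1{Z_j^2}\sum_{i:\,v_i=j}e^{2\beta G_i}.
\]
For $t\in\mathbb R$, define the attention mass of the informative group and its nominal value by
\[
\alpha=\frac{e^tZ_1}{e^tZ_1+Z_0},\qquad p=\frac{e^tn_1}{e^tn_1+n_0}.
\]
Write $\bar\alpha=1-\alpha$ and $\bar p=1-p$. The derivatives in $t$ are $\alpha'=\alpha\bar\alpha$ and $p'=p\bar p$. Finally, put
\[
M=\alpha M_1+\bar\alpha M_0,\qquad S=\alpha^2S_1+\bar\alpha^2S_0 .
\]

\begin{lemma}[Exact Form of the Objective]\label{lem:form}
For $q\in\Sph$ we have $J(q)=F(\beta\theta\langle q,\xi\rangle)$, where
\begin{align}
F(t)&=\E M_0^2+\E\bigl[\,2t\alpha+\theta^2\alpha^2+(d-1)S+\alpha Q\,\bigr],\label{eq:F}\\
Q&=2t(\alpha S_1-2S)+(M_1-M_0)(M+M_0).\label{eq:Q}
\end{align}
The function $F$ is smooth and may be differentiated under the expectation.
\end{lemma}

\noindent Set $\Psi(\rho)=F(\beta\theta\rho)$. When both groups are large, $Q$ is small, and the other terms determine the shape of $\Psi$.

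\begin{lemma}[Convexity in the Attention Mass]\label{lem:convex}
For every $B>0$ there is $K(B)$ such that, if $\beta,\theta\le B$ and $n_0,n_1\ge K(B)$, then $dF/dp=F'/(p\bar p)$ is strictly increasing for $|t|\le B^2$. Consequently there is $\rho_*\in[-1,1]$ with
\begin{equation}\label{eq:sign}
(\rho-\rho_*)\,\Psi'(\rho)>0\qquad\text{for all }\rho\in[-1,1]\setminus\{\rho_*\}.
\end{equation}
\end{lemma}

\subsection{Stochastic Gradients and Alignment Dynamics}

The next lemma holds for all values of the parameters. It splits one step of the alignment into drift, noise and a second-order remainder.

\begin{lemma}[Scalar Recursion]\label{lem:rec}
Let $h(\rho)=(1-\rho^2)\Psi'(\rho)$. Then
\begin{equation}\label{eq:rec}
\rho_{k+1}=\rho_k+\eta_kh(\rho_k)+\eta_k\varepsilon_k+r_k,
\end{equation}
where $\varepsilon_k$ and $r_k$ are $\cF_{k+1}$-measurable and
\[
\E[\varepsilon_k\mid\cF_k]=0,\qquad
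\E[\varepsilon_k^2\mid\cF_k]=V(q_k),\qquad
\E\varepsilon_k^4\le C,\qquad
\E|r_k|\le C\eta_k^2 .
\]
Here $V$ is continuous on $\Sph$ and positive outside $\{\pm\xi\}$.
\end{lemma}

\subsection{Convergence of the Alignment}

We use three standard facts. First, an $L^2$-bounded martingale converges almost surely and in $L^2$. Second, for $A\in\sigma(\bigcup_n\cF_n)$, L\'evy's zero--one law gives $\mathbb P(A\mid\cF_n)\to\one_A$ almost surely and in $L^2$. Third, martingale differences $D_k$ satisfy
\begin{equation}\label{eq:burk}
\Bigl\|\sum_kD_k\Bigr\|_{L^4}^2\le c\,\Bigl\|\sum_kD_k^2\Bigr\|_{L^2}\le c\sum_k\|D_k\|_{L^4}^2
\end{equation}
with an absolute constant $c$, by Burkholder's inequality~\cite{burkholder} and the triangle inequality.

\begin{proposition}[Convergence to an Endpoint]\label{prop}
If \eqref{eq:steps} and \eqref{eq:sign} hold, then almost surely $\rho_k$ converges to $1$ or to $-1$.
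\end{proposition}

\begin{proof}
By \eqref{eq:sign} and continuity, the zeros of $h$ in $[-1,1]$ are $-1$, $1$ and $\rho_*$. Let $\sigma_k=1$ if $\rho_k\ge\rho_*$, and $\sigma_k=-1$ otherwise. Then $\sigma_k$ is $\cF_k$-measurable and $\sigma_kh(\rho_k)=|h(\rho_k)|$.

\begin{description}
\item[Step 1: The basic inequality.] By \eqref{eq:rec},
\[
|\rho_{k+1}-\rho_*|\ge\sigma_k(\rho_{k+1}-\rho_*)
\ge|\rho_k-\rho_*|+\eta_k|h(\rho_k)|+\eta_k\sigma_k\varepsilon_k-|r_k| .
\]
Summing over $n\le k<m$ gives
\begin{equation}\label{eq:key}
\sum_{k=n}^{m-1}\eta_k|h(\rho_k)|+\sum_{k=n}^{m-1}\eta_k\sigma_k\varepsilon_k
\le|\rho_m-\rho_*|+\sum_{k=n}^{m-1}|r_k| .
\end{equation}

\item[Step 2: The alignment converges to a zero of $h$.] The series $\sum\eta_k\varepsilon_k$ and $\sum\eta_k\sigma_k\varepsilon_k$ are $L^2$-bounded martingales, and $\sum|r_k|$ has finite mean. So all three converge almost surely. Since $|\rho_m-\rho_*|\le2$, inequality \eqref{eq:key} gives $\sum\eta_k|h(\rho_k)|<\infty$. By \eqref{eq:rec}, $\rho_k$ therefore converges. Its limit is a zero of $h$, because $\sum\eta_k=\infty$.

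\item[Step 3: The limit is not an interior point.] Suppose $|\rho_*|<1$, and let $A=\{\rho_k\to\rho_*\}$. We show that $\mathbb P(A)=0$. Put
\[
s_n=\Bigl(\sum_{k\ge n}\eta_k^2\Bigr)^{1/2},\qquad
T_n=\frac1{s_n}\sum_{k\ge n}\eta_k\sigma_k\varepsilon_k,\qquad
\pi_n=\mathbb P(A\mid\cF_n).
\]
By \eqref{eq:burk}, $\E T_n^4\le C$. Since $\pi_n\to\one_A$ in $L^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:swap}
\E[(\one_A-\pi_n)T_n]\to0,\qquad\E[(\one_A-\pi_n)T_n^2]\to0 .
\end{equation}
As $\E[T_n\mid\cF_n]=0$, the first limit says that $\E[\one_AT_n]\to0$. Letting $m\to\infty$ in \eqref{eq:key} shows that $s_nT_n\le\sum_{k\ge n}|r_k|$ on $A$, so $\E[\one_AT_n^+]\le Cs_n\to0$. Since $|T_n|=2T_n^+-T_n$, we get $\E[\one_A|T_n|]\to0$. By H\"older's inequality,
\[
\E[\one_AT_n^2]\le\bigl(\E[\one_A|T_n|]\bigr)^{2/3}\bigl(\E T_n^4\bigr)^{1/3}\to0 .
\]
The second limit in \eqref{eq:swap} now gives $\E[\pi_nT_n^2]\to0$. But orthogonality of martingale differences gives
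\[
\E[\pi_nT_n^2]=\E\Bigl[\frac{\pi_n}{s_n^2}\sum_{k\ge n}\eta_k^2V(q_k)\Bigr]
\ge\E\Bigl[\pi_n\inf_{k\ge n}V(q_k)\Bigr].
\]
By Fatou's lemma, $\E[\one_A\liminf_kV(q_k)]=0$. On $A$ the iterates eventually stay in a compact subset of $\Sph\setminus\{\pm\xi\}$, so $\liminf_kV(q_k)>0$. Hence $\mathbb P(A)=0$.\qedhere
\end{description}
\end{proof}

\section{Main Convergence Result}

We can now state the recovery theorem, with its quantifiers made explicit.

\begin{theorem}[Recovery of the Signal Direction]\label{thm}
For every $B>0$ there is $K(B)$ with the following property. Let $d\ge1$, $0<\beta,\theta\le B$ and $R,\,L-R\ge K(B)$. For every initial query and all step sizes satisfying \eqref{eq:steps}, the iterates \eqref{eq:alg} almost surely converge to $\xi$ or to $-\xi$. In particular,
\[
\lim_{k\to\infty}\ \min_{q^*\in\{\pm\xi\}}\|q_k-q^*\|=0\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
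Lemma~\ref{lem:convex} gives \eqref{eq:sign}. By Proposition~\ref{prop}, almost surely $\rho_k\to1$ or $\rho_k\to-1$. Finally, $\|q_k\mp\xi\|^2=2(1\mp\rho_k)$.
\end{proof}

\noindent In any family of models with $R\to\infty$, $L-R\to\infty$, $\beta=O(1)$ and $\theta=O(1)$, the hypotheses eventually hold. Theorem~\ref{thm} therefore contains~\cite[Theorem~1]{truong}. Along the family, $d$ and $R/L$ may vary arbitrarily, and $\beta$ and $\theta$ may tend to zero.

\begin{remark}[Failure of Monotonicity]\label{rem:mono}
The case treated in Step~3 does occur. Fix $d\ge2$, $\beta=2$ and $\theta=1$, and let $R=L-R\to\infty$. Differentiating \eqref{eq:F} and using \eqref{eq:lln} below gives
\[
F'(t)\to2p\,[\,1+\bar p\,(t+p)\,],\qquad p=\frac{e^t}{1+e^t}.
\]
The limit is positive at $t=0$. At $t=-2$ we have $p<1/8$, so $\bar p(2-p)>1$ and the limit is negative. Thus $\Psi'(-1)<0<\Psi'(0)$ for all large $R$. It follows that $-1<\rho_*<0$, and every unit vector with alignment $\rho_*$ is a critical point of $J$ on the sphere. This contradicts~\cite[Lemma~4]{truong}, whose proof discards the cross term $2\theta\rho\,\E[\alpha M]$ of \eqref{eq:cond} below. That term does not vanish, because the weights depend on the noise.
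\end{remark}

\section{Appendices}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:form}}

Let $\rho=\langle q,\xi\rangle$ and $t=\beta\theta\rho$. Write $z_i=G_iq+z_i^\perp$ with $G_i=\langle z_i,q\rangle$. Then $a_i$ is proportional to $e^{tv_i+\beta G_i}$, so
\[
\sum_iv_ia_i=\alpha,\qquad\sum_ia_iG_i=M,\qquad\sum_ia_i^2=S,\qquad\sum_iv_ia_i^2=\alpha^2S_1 .
\]
Hence $f_q(X)=\theta\alpha\xi+Mq+\sum_ia_iz_i^\perp$. The vectors $z_i^\perp$ are centered, independent of each other and of $(G_1,\dots,G_L)$, and satisfy $\E\|z_i^\perp\|^2=d-1$. Therefore
\begin{equation}\label{eq:cond}
J(q)=\E\bigl[\theta^2\alpha^2+2\theta\rho\,\alpha M+M^2+(d-1)S\bigr].
\end{equation}
We have $\partial a_i/\partial G_i=\beta a_i(1-a_i)$ and $\partial\alpha/\partial G_i=\beta a_i(v_i-\alpha)$. Gaussian integration by parts gives
\[
\E[\alpha M]=\sum_i\E\,\frac{\partial(\alpha a_i)}{\partial G_i}=\beta\,\E\bigl[\alpha(1+\alpha S_1-2S)\bigr].
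\]
Also $M^2=M_0^2+\alpha(M_1-M_0)(M+M_0)$. Substituting these two identities into \eqref{eq:cond} gives \eqref{eq:F}.

The integrand in \eqref{eq:F} is a polynomial in $(t,\alpha)$ whose coefficients do not depend on $t$. They are integrable, since $S_j\le1$ and $|M_j|\le\max_i|G_i|$. Because $\alpha'=\alpha\bar\alpha$, all derivatives of the integrand have the same form. As $0<\alpha<1$, dominated convergence justifies differentiating any number of times.\qed

\subsection{Proof of Lemma~\ref{lem:convex}}

Write $o(1)$ for a quantity that tends to zero in every $L^r$, $1\le r<\infty$, as $\min(n_0,n_1)\to\infty$, uniformly in $d$, in $\beta,\theta\in(0,B]$ and in $|t|\le B^2$. By H\"older's inequality, the product of an $o(1)$ and a variable with uniformly bounded moments of each order is $o(1)$. We claim that
\begin{equation}\label{eq:lln}
\frac\alpha p=1+o(1),\qquad\frac{\bar\alpha}{\bar p}=1+o(1),\qquad
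M_j=\beta+o(1),\qquad n_jS_j=e^{\beta^2}+o(1).
\end{equation}
The averages of $e^{\beta G_i}$, $G_ie^{\beta G_i}$ and $e^{2\beta G_i}$ over group $j$ have means $e^{\beta^2/2}$, $\beta e^{\beta^2/2}$ and $e^{2\beta^2}$. Their variances are $O(1/n_j)$ and their moments of each order are bounded. The inequality $(\E|Y|^r)^2\le\E Y^2\,\E|Y|^{2r-2}$ then shows that each average differs from its mean by $o(1)$.

In particular, $U_j=Z_j/n_j$ and $W=pU_1+\bar pU_0$ equal $e^{\beta^2/2}+o(1)$. Their reciprocals have bounded moments, since $\E U_j^{-r}\le\E e^{-r\beta G_1}$ by Jensen's inequality and $W^{-1}\le U_0^{-1}+U_1^{-1}$. Hence the reciprocals equal $e^{-\beta^2/2}+o(1)$. Now \eqref{eq:lln} follows from $\alpha/p=U_1/W$, $\bar\alpha/\bar p=U_0/W$ and the definitions of $M_j$ and $S_j$.

For a function $\phi$ of $t$, let
\[
\cD\phi=p\bar p\,\Bigl(\frac{\phi'}{p\bar p}\Bigr)'=\phi''-(1-2p)\phi' .
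\]
We must show that $\cD F>0$. From $\alpha'=\alpha\bar\alpha$ and \eqref{eq:lln},
\begin{alignat*}{2}
\cD(t\alpha)&=\alpha\bigl[1+2(p-\alpha)(1+t\bar\alpha)\bigr]&&=p\,(1+o(1)),\\
\cD(\alpha^2)&=2\alpha^2\bar\alpha\,(3\bar\alpha-2\bar p)&&=2p^2\bar p^2(1+o(1)),\\
\cD(\bar\alpha^2)&=2\alpha\bar\alpha^2(3\alpha-2p)&&=2p^2\bar p^2(1+o(1)).
\end{alignat*}
Next, $S_0$, $S_1$ and $M_1-M_0$ are $o(1)$. By \eqref{eq:Q}, $\alpha Q$ is thus a combination of the monomials $t^i\alpha^l$, $0\le i\le1$, $1\le l\le3$, with coefficients that are $o(1)$ and do not depend on $t$. The operator $\cD$ sends each such monomial to $\alpha$ times a fixed polynomial in the bounded quantities $t,\alpha,p$. Hence $\cD(\alpha Q)=p\cdot o(1)$.

Recall that $S=\alpha^2S_1+\bar\alpha^2S_0$. Applying $\cD$ under the expectation in \eqref{eq:F} yields
\[
\cD F=2p\,(1+o(1))+2p^2\bar p^2\Bigl[\theta^2+(d-1)e^{\beta^2}\Bigl(\frac1{n_0}+\frac1{n_1}\Bigr)\Bigr](1+o(1)).
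\]
Both error terms are now deterministic. So $\cD F>0$ on $|t|\le B^2$ as soon as $n_0,n_1\ge K(B)$, for some $K(B)$.

Since $\beta\theta\le B^2$, the derivative $\Psi'$ has on $[-1,1]$ the sign of a continuous, strictly increasing function. If that function has a zero, take it as $\rho_*$. Otherwise take $\rho_*=-1$ if the function is positive, and $\rho_*=1$ if it is negative. This gives \eqref{eq:sign}.\qed

\subsection{Proof of Lemma~\ref{lem:rec}}

Write $f=f_q(X)$. From $\nabla_qa_i=\beta a_i(x_i-f)$ we get
\begin{equation}\label{eq:g}
g(q,X)=2\beta\Bigl(\sum_ia_ix_ix_i^\top-ff^\top\Bigr)f .
\end{equation}
The matrix in parentheses is a covariance matrix of norm at most $\max_i\|x_i\|^2$. So $\|g(q,X)\|\le2\beta\max_i\|x_i\|^3$. This bound does not depend on $q$ and has finite moments of all orders. In particular, $\E g(q,X)=\nabla J(q)$.

For $q\in\Sph$, put $\rho=\langle q,\xi\rangle$, $w=\xi-\rho q$ and $Y(q,X)=\langle g(q,X),w\rangle$. The vector $w$ is tangent to the sphere at $q$, so Lemma~\ref{lem:form} gives
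\[
\E Y(q,X)=\Psi'(\rho)\langle w,\xi\rangle=h(\rho).
\]
Define $\varepsilon_k=Y(q_k,X_{k+1})-h(\rho_k)$ and $V(q)=\operatorname{Var}Y(q,X)$. The three moment statements about $\varepsilon_k$ follow from the bound on $g$ and the independence of $X_{k+1}$ from $\cF_k$. The function $V$ is continuous by dominated convergence.

Let $q\ne\pm\xi$, so that $w\neq0$. At $X=0$ we have $Y=0$. At $X=(w,0,\dots,0)$ all the weights equal $1/L$, and \eqref{eq:g} gives $Y=2\beta(L-1)L^{-3}\|w\|^4>0$. Thus $Y(q,\cdot)$ is continuous and not constant. Since $X$ has an everywhere positive density, $V(q)>0$.

Finally, for a unit vector $q$ and any $u$,
\[
\Bigl\|\frac{q+u}{\|q+u\|}-q-(I_d-qq^\top)u\Bigr\|\le C\|u\|^2 .
\]
For $\|u\|\le1/2$ this is Taylor's theorem. For $\|u\|>1/2$ the left side is at most $2+\|u\|\le10\|u\|^2$, even if the fraction is replaced by an arbitrary unit vector. Take $q=q_k$ and $u=\eta_kg_k$, and form the inner product with $\xi$. This gives \eqref{eq:rec} with $|r_k|\le C\eta_k^2\|g_k\|^2$, and hence $\E|r_k|\le C\eta_k^2$.\qed

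\end{document}
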